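# A Modular Algorithm with Optimal Regret for Contextual Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Contextual Bandit Convex Optimization. In each of $T$ rounds, a learner sees a context, selects a point in a $d$-dimensional convex body, and observes one noisy value of a convex loss whose mean belongs to a known class of $N$ models. The best previous regret bound is $\widetilde O(d^2\sqrt{T\ln N})$, and it comes without an efficient algorithm. We prove that the minimax regret is $d\sqrt{T\ln N}$ up to logarithmic factors. Our algorithm has three components: an Exploration Module that fits the location and shape of a Gaussian to a predictor through an interdependent update, an Integration Module that mixes these Gaussians across scales, and a Multi-Predictor Aggregator. Any online regression method can replace the aggregator, and the other two modules run in polynomial time when its predictions are convex. The analysis also yields a small-loss bound and shows that the decision-estimation coefficient of convex bandits scales as $d^2$, improving the previous upper bound of $d^4$.

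## 1 Introduction

Contextual bandits model repeated decisions in which side information is available but only the outcome of the chosen action is seen. In applications such as dosing and resource allocation, the action is a vector and the loss is convex in that vector. We call this problem Contextual Bandit Convex Optimization (CBCO). At round $t$, the learner sees a context $c_t$, selects $x_t$ from a convex body $K\subset\mathbb R^d$, and observes a loss with mean $f^\star(c_t,x_t)$. The unknown model $f^\star$ lies in a known class $\mathcal F$ of size $N$. The learner competes with the best action for every context:

$$
\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T\Big(f^\star(c_t,x_t)-\inf_{x\in K}f^\star(c_t,x)\Big).
$$

For losses linear in the action, efficient reductions to online regression achieve $\widetilde O(\sqrt{dT\ln N})$ (Foster et al., 2020; Zhu et al., 2022). For convex losses, the best bound we know of is $\widetilde O(d^2\sqrt{T\ln N})$, which Foster et al. (2021) obtain from an existence theorem of Lattimore (2020). This leaves two questions. What is the correct dependence on $d$, and can an efficient reduction attain it?

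We answer both by adapting an idea that Meng, Lei and Liu (2025) introduced for time-varying convex-concave games with full information. They aggregate function-valued predictors into a single predictor. When the parts of their strategy depend on one another through this predictor, they compute the parts simultaneously, as an equilibrium of an auxiliary game. We apply this *interdependent update* to bandit exploration. The resulting algorithm has three modules:

- *Exploration Module:* For each accuracy $\Delta$, this module produces a Gaussian whose location and shape are best responses to each other. Either its predicted loss exceeds the true optimum by at most $O(\Delta)$, or it exposes a prediction error of order $\Delta/d$, up to a logarithm.
- *Integration Module:* This module mixes the Gaussians so that every accuracy level contributes the same exploration cost.
- *Multi-Predictor Aggregator:* This module keeps the cumulative squared prediction error at $O(\ln N)$.

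Together they guarantee

$$
\mathrm{Reg}_T\le\widetilde O\Big(d\sqrt{L^\star\ln N}+d^2\ln N\Big),
$$

where $L^\star\le T$ is any known bound on the cumulative loss of the optimal policy. In particular, the regret is $\widetilde O(d\sqrt{T\ln N})$. Proposition 3 gives a lower bound that matches this rate up to logarithms.

**Technical Challenges.** The learner must check whether the true loss has a much better point than the predictor suggests, and that point may be far from the predicted minimizer. Samples from a Gaussian reveal an averaged slope and an averaged curvature. These local quantities rule out a distant improvement if the slope is nearly zero and the curvature is balanced in the Gaussian's own coordinates. We would therefore like to choose the Gaussian from the predictor's slope and curvature. However, both are defined only once the Gaussian has been chosen. The interdependent update resolves this circularity, and its equilibrium conditions are exactly the conditions that the check requires.

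**Related Work.** Foster and Rakhlin (2020) reduced contextual bandits to online regression using the inverse-gap weighting of Abe and Long (1999). Foster et al. (2020) treated linear losses with a log-determinant regularizer, and Foster and Krishnamurthy (2021) obtained small-loss bounds for finitely many actions through triangular discrimination. Foster et al. (2021) identified the decision-estimation coefficient as the quantity that governs such reductions. Our outer reduction follows these works.

Exploratory distributions for convex functions in general dimension were constructed by Bubeck and Eldan (2018). Lattimore (2020) improved their multiscale construction, obtaining an information ratio of $\widetilde O(d^4)$. Bakhtiari et al. (2025) showed that this ratio can be $\widetilde\Omega(d^2)$, and our lower bound adapts their example.

Without contexts, Bakhtiari et al. (2026) recently achieved adversarial regret $\widetilde O(d^{3/2}\sqrt T)$. That guarantee concerns one fixed action, so it does not provide generalization across contexts. Their method, like those of Lattimore and György (2023) and Fokkema et al. (2024), works with the slope and curvature of a Gaussian smoothing. Our Lemma 6 belongs to this line of ideas.

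Finally, the equilibrium we use coincides with a Gaussian variational approximation, whose stationarity equations and convexity are well known (Opper and Archambeau, 2009; Challis and Barber, 2013). Our contribution is to show that it explores optimally.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B_r$ for the centered ball of radius $r$, and $\|W\|_2=(\mathbb EW^2)^{1/2}$ for a random variable $W$. For $a,b\ge0$, the triangular discrimination is $\mathrm{tri}(a,b)=(a-b)^2/(a+b)$, with $\mathrm{tri}(0,0)=0$.

Let $Z\sim\mathcal N(0,I_d)$. For $\mu\in\mathbb R^d$ and a symmetric matrix $S\succ0$, put $X=\mu+SZ$. The *slope* and *curvature* of a function $\phi$ under this Gaussian are

$$
b[\phi]=\mathbb E[Z\phi(X)],\qquad H[\phi]=\mathbb E[(ZZ^\top-I)\phi(X)].
$$

If $\phi$ is Lipschitz, Gaussian integration by parts gives

$$
b[\phi]=S\,\mathbb E\nabla\phi(X),\qquad H[\phi]=S\,\mathbb E[\nabla\phi(X)Z^\top],\qquad \operatorname{tr}H[\phi]=\mathbb E\langle\nabla\phi(X),X-\mu\rangle. \tag{1}
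$$

The notation $O$ hides absolute constants, and $\widetilde O$ also hides polylogarithmic factors in $d$ and $T$.

## 3 Main Results

We first state the model. We then analyze the three modules in turn and assemble the algorithm.

### 3.1 Problem Formalization

Round $t$ proceeds as follows:

- *Context:* The environment chooses $c_t$, possibly depending on the past. We write $f_t=f^\star(c_t,\cdot)$.
- *Action:* The learner chooses $x_t\in K$.
- *Feedback:* The learner observes $Y_t\in[0,1]$, whose mean given the past, $c_t$ and $x_t$ is $f_t(x_t)$.

**Assumption 1.** The set $K$ is compact and convex, and $\mathbb B_1\subseteq K\subseteq\mathbb B_D$.

**Assumption 2.** We have $f^\star\in\mathcal F$. For every $f\in\mathcal F$ and every context $c$, the function $f(c,\cdot):K\to[0,1]$ is convex.

No smoothness or Lipschitz condition is imposed. The radius $D$ enters the regret only through a logarithm, and John's theorem gives $D\le d$ after an affine change of coordinates. Throughout, set

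$$
n=\max\{10^5,d,D,T\},\qquad \lambda=64\ln n,\qquad \delta=n^{-19}.
$$

### 3.2 Exploration Module

The following lower bound sets the target for our design.

**Proposition 3 (Regret Lower Bound).** *Let $d\ge80$, $N\ge(2d)^8$, $T\ge d^4\ln N$ and $K=\mathbb B_1$. There is a class $\mathcal F$ of at most $N$ convex models such that every algorithm, for some $f^\star\in\mathcal F$, suffers*

$$
\mathrm{Reg}_T\ge\Omega\Big(d\sqrt{T\ln N/\ln d}\Big).
$$

*Proof sketch.* Lower a paraboloid in one of polynomially many hidden directions. Its minimum drops by $1/d$, while its value at any fixed query changes by only $O(1/d^2)$ in root mean square over the directions. Rescale this example and assign an independent copy to each context. Appendix A.1 gives the full proof. ∎

Gaussian samples can fall outside $K$, so we use the extension of Fokkema et al. (2024), which builds on Mhammedi (2022). Let $K'=(1-1/n)K$ and $\pi(x)=\min\{a\ge1:x\in aK'\}$. The function $\pi$ is convex and satisfies $\|x\|/n\le\pi(x)\le1+2\|x\|$. For $h:K\to[0,1]$, define

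$$
h^+(x)=\pi(x)\,h\big(x/\pi(x)\big)+n^5\big(\pi(x)-1\big),\qquad x\in\mathbb R^d.
$$

Then $h^+=h$ on $K'$, and

$$
h\big(x/\pi(x)\big)+n^5(\pi(x)-1)\le h^+(x)\le1+(n^5+1)(\pi(x)-1). \tag{2}
$$

**Lemma 4 (Extension).** *If $f:K\to[0,1]$ is convex, then $f^+$ is convex and $G$-Lipschitz with $G=4n^5$. Moreover, $f_*:=\min_{K'}f\le\inf_Kf+1/n$.*

Fix a Borel predictor $h:K\to[0,1]$, which need not be convex. Fix a scale $\Delta\in[n^{-2},1/2]$, and put $\epsilon=\Delta/d$. The *interdependent update* asks for a pair $(\mu,S)$ satisfying

$$
\begin{aligned}
\mu&\in\arg\min_{\mu'}\ \mathbb E\,h^+(\mu'+SZ),\\
S&\in\arg\min_{S'\succ0}\ \mathbb E\,h^+(\mu+S'Z)-\epsilon\ln\det S'.
\end{aligned} \tag{3}
$$

The location player minimizes the predictor as smoothed by the chosen shape. The shape player balances predicted loss against volume around the chosen location. The first-order conditions of this game are

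$$
b[h^+]=0,\qquad H[h^+]=\epsilon I.
$$

The game has the potential

$$
\Psi(\mu,S)=\mathbb E\,h^+(\mu+SZ)-\epsilon\ln\det S,
$$

so every minimizer of $\Psi$ solves (3). An *expert at scale $\Delta$* is any pair with $\Psi(\mu,S)\le\inf\Psi+\delta$. Its *value* is $v=\mathbb E\,h^+(X)$, and its *advice* is the distribution of $X/\pi(X)\in K'$. By (2), the mean of $h$ under the advice is at most $v$.

**Lemma 5 (Properties of the Interdependent Update).** *The potential $\Psi$ has a minimizer, and every expert satisfies the following.*

1. *We have $v\le3$, $\mathbb E[\pi(X)-1]\le3n^{-5}$, $\|\mu\|\le2n$ and $\|S\|\le3n$. The variables $\pi(X)$, $\|X-\mu\|$ and $\|X-y\|$, for $y\in K$, have $L^2$ norm at most $n^2$.*
2. *We have $\|b[h^+]\|\le n^{-5}$ and $\|H[h^+]-\epsilon I\|\le n^{-5}$.*
3. *An expert for the same predictor at a scale $\Delta'\le\Delta/2$ has value $v'\le v+3\delta$.*

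Lemmas 4 and 5 are proved in Appendix A. The next lemma shows that a slope which is small relative to the curvature certifies approximate global optimality.

**Lemma 6.** *Let $(\mu,S)$ be an expert, and let $\phi:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz. Suppose that $b[\phi]+H[\phi]u=0$ for some $\|u\|\le\lambda^{-1/2}$. Then*

$$
\phi(y)\ge\mathbb E\phi(X)-2\operatorname{tr}H[\phi]-n^{-5},\qquad\forall y\in K.
$$

*Proof.* Put $\zeta=\langle u,Z\rangle$. By (1), the hypothesis says that $\mathbb E[(1+\zeta)\nabla\phi(X)]=0$. For any point $y$, define

$$
B_y=\phi(y)-\phi(X)-\langle\nabla\phi(X),y-X\rangle\in\big[0,\,2G\|y-X\|\big].
$$

Since $B_y-B_\mu=\phi(y)-\phi(\mu)-\langle\nabla\phi(X),y-\mu\rangle$, we obtain

$$
\phi(y)-\phi(\mu)=\mathbb E[(1+\zeta)(B_y-B_\mu)]\ge-2\,\mathbb EB_\mu-\mathbb E\big[(|\zeta|-1)_+(B_y+B_\mu)\big].
$$

For $a\ge0$, the density of $\zeta$ at $1+a$ is at most $e^{-\lambda/2}$ times its density at $a$. Hence $\mathbb E(|\zeta|-1)_+^2\le e^{-\lambda/2}=n^{-32}$, which also holds when $u=0$. By Cauchy–Schwarz and Lemma 5, the last expectation in the display is at most $n^{-16}\cdot4Gn^2\le n^{-5}$.

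Equation (1) gives $\mathbb EB_\mu=\phi(\mu)-\mathbb E\phi(X)+\operatorname{tr}H[\phi]$. Therefore

$$
\phi(y)\ge2\,\mathbb E\phi(X)-\phi(\mu)-2\operatorname{tr}H[\phi]-n^{-5}.
$$

Jensen's inequality $\phi(\mu)\le\mathbb E\phi(X)$ completes the proof. ∎

The equilibrium conditions make the predictor's slope small relative to its curvature. This property passes to every loss that is close to the predictor on the expert's advice.

**Theorem 7 (Performance of the Exploration Module).** *Consider an expert at scale $\Delta$, with value $v$ and advice $p$. For every convex $f:K\to[0,1]$,*

$$
v>f_*+4\Delta\quad\Longrightarrow\quad\mathbb E_{p}|f-h|>\frac{\Delta}{4d\lambda}.
$$

*Proof.* Suppose that $e:=\mathbb E_p|f-h|\le\epsilon/(4\lambda)$. Let

$$
W=f^+(X)-h^+(X)=\pi(X)\,(f-h)\big(X/\pi(X)\big).
$$

Lemma 5 gives $\mathbb E|W|\le e+3n^{-5}$ and $\|W\|_2\le n^2$. For a unit vector $a$, put $\zeta=\langle a,Z\rangle$. Hölder's inequality and the bound $\Pr(\zeta^2>\lambda)\le e^{-\lambda/2}$ yield

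$$
\mathbb E\big[|W|(1+\zeta^2)\mathbf 1\{\zeta^2>\lambda\}\big]\le n^2\cdot5e^{-\lambda/8}\le n^{-5}.
$$

Consequently,

$$
|\mathbb E[\zeta W]|\le\sqrt\lambda\,\mathbb E|W|+n^{-5},\qquad |\mathbb E[(\zeta^2-1)W]|\le\lambda\,\mathbb E|W|+n^{-5}.
$$

Take the supremum over $a$ and apply part 2 of Lemma 5. Since $\epsilon\ge n^{-3}$ implies $5n^{-5}\le\epsilon/(4\lambda)$, we get

$$
\|b[f^+]\|\le\sqrt\lambda\,(e+5n^{-5})\le\frac{\epsilon}{2\sqrt\lambda},\qquad
\|H[f^+]-\epsilon I\|\le\lambda(e+5n^{-5})\le\frac\epsilon2.
$$

Thus $u=-H[f^+]^{-1}b[f^+]$ has norm at most $\lambda^{-1/2}$, and $\operatorname{tr}H[f^+]\le3\Delta/2$. Applying Lemma 6 to $f^+$ at a minimizer of $f$ over $K'$ gives

$$
f_*\ge\mathbb Ef^+(X)-3\Delta-n^{-5}\ge v-\mathbb E|W|-3\Delta-n^{-5}\ge v-4\Delta.\qquad∎
$$

Having established what an expert guarantees, we turn to computing one. For convex $h$, the potential $\Psi$ is jointly convex, so both players can be updated by solving one convex program.

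**Proposition 8 (Joint Solver).** *Suppose that $h$ is convex and that values and subgradients of $h$ and $\pi$ are available. With $\mathrm{poly}(n)$ oracle calls and real-number operations, one can compute an expert and an estimate $\widehat v$ with $|\widehat v-v|\le\delta$, with probability at least $1-n^{-2}$.*

The proof is in Appendix A.4.

### 3.3 Integration Module

The useful scale depends on the unknown loss, so we mix several experts. Let $p_j$ and $v_j$ be the advice and value of an expert at scale $\Delta_j=2^{-j}$, and let $|\widehat v_j-v_j|\le\delta$. Fix an integer $J$ with $4\le2^J\le n$. The module first selects an offset $s$, in one of two modes:

- *Standard mode:* Set $s=0$.
- *Small-loss mode:* Let $s$ be the first nonnegative integer such that $\widehat v_{s+2}>6\Delta_{s+2}$ or $2^{-s}\le2/n$.

It then outputs

$$
p=\sum_{j=s+1}^{s+J}w_jp_j,\qquad w_j=\frac{2^{j-s-1}}{2^J-1}. \tag{4}
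$$

Since $2^{-s}>1/n$, every scale used lies in $[n^{-2},1/2]$.

**Theorem 9 (Performance of the Integration Module).** *For every Borel $h:K\to[0,1]$ and every convex $f:K\to[0,1]$, the standard mode satisfies*

$$
\mathbb E_pf-\inf_Kf\le6J2^{-J}+300\cdot2^Jd^2\lambda^2\,\mathbb E_p(f-h)^2, \tag{5}
$$

*and the small-loss mode satisfies*

$$
\mathbb E_pf-\inf_Kf\le18J2^{-J}\inf_Kf+\frac{18}n+8000\cdot2^Jd^2\lambda^2\,\mathbb E_p\mathrm{tri}(f,h). \tag{6}
$$

*Proof.* Put $m=2^{-s}$. All indices below range over $s+1,\dots,s+J$. The weights satisfy

$$
2^{-J-1}m\le w_j\Delta_j\le2^{-J}m.
$$

We have $v_{s+1}\le3m+\delta$. This follows from part 1 of Lemma 5 when $s=0$, and from the minimality of $s$ otherwise. Part 3 then gives $v_j\le3m+4\delta$ for all $j$.

Call $j$ *flagged* if $v_j>f_*+4\Delta_j$. Let $k$ be the smallest flagged index and put $\Delta_*=\Delta_k$. If no index is flagged, put $\Delta_*=0$.

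We claim that $v_j\le f_*+9\Delta_k$ for all $j\ge k$. If $k=s+1$, this follows from $v_j\le6\Delta_k+4\delta$ and $f_*\ge0$. Otherwise $k-1$ is not flagged, so

$$
v_j\le v_{k-1}+3\delta\le f_*+8\Delta_k+3\delta.
$$

This proves the claim. All indices below $k$ are unflagged, so averaging gives

$$
\mathbb E_ph\le\sum_jw_jv_j\le f_*+4J2^{-J}m+9\Delta_*. \tag{7}
$$

It remains to charge $\Delta_*$ to the prediction error. If a flagged index exists, Theorem 7 gives

$$
e:=\mathbb E_{p_k}|f-h|\ge e_0:=\frac{\Delta_k}{4d\lambda}.
$$

If none exists, the bounds on $\Delta_*$ below hold trivially.

*Standard mode.* Here $m=1$, and

$$
\mathbb E_p(f-h)^2\ge w_ke_0^2\ge\frac{2^{-J}\Delta_*}{32d^2\lambda^2}.
$$

Substitute this into (7). Then use $f-h\le2^{-J}+2^J(f-h)^2/4$ and $f_*\le\inf_Kf+2^{-J}$ to obtain (5).

*Small-loss mode.* Cauchy–Schwarz gives $e^2\le(2v_k+e)\,\mathbb E_{p_k}\mathrm{tri}(f,h)$. The map $e\mapsto e^2/(2v_k+e)$ is increasing, and $2v_k+e_0\le7m$. Hence

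$$
\mathbb E_p\mathrm{tri}(f,h)\ge\frac{w_ke_0^2}{7m}\ge\frac{2^{-J}\Delta_*}{224d^2\lambda^2}. \tag{8}
$$

We next show that $m\le2f_*+4\Delta_*+2/n$. If $m>2/n$, the choice of $s$ gives $v_{s+2}>6\Delta_{s+2}-\delta$. If $s+2$ is flagged, then $m=4\Delta_{s+2}\le4\Delta_*$. If it is not flagged, then $f_*\ge2\Delta_{s+2}-\delta$, so $m\le2f_*+2\delta$.

Since $4J2^{-J}\le2$, inequality (7) now becomes

$$
\mathbb E_ph\le(1+8J2^{-J})f_*+17\Delta_*+4/n.
$$

For every $\alpha>0$, we have $f-h\le\alpha(f+h)+\mathrm{tri}(f,h)/(4\alpha)$. Taking $\alpha=1/2$ gives $f\le3h+\mathrm{tri}(f,h)$. Taking $\alpha=2^{-J}$ then gives

$$
f\le(1+4\cdot2^{-J})h+2^J\mathrm{tri}(f,h).
$$

Because $J\ge2$, it follows that

$$
\mathbb E_pf\le(1+18J2^{-J})f_*+34\Delta_*+8/n+2^J\,\mathbb E_p\mathrm{tri}(f,h).
$$

Inequality (8) and $f_*\le\inf_Kf+1/n$ yield (6). ∎

The decision-estimation coefficient of Foster et al. (2021), for convex losses and squared error, is

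$$
\mathrm{dec}_\gamma(h)=\inf_p\ \sup_{f:K\to[0,1]\text{ convex}}\ \mathbb E_p\Big[f-\inf_Kf-\gamma(f-h)^2\Big].
$$

**Corollary 10.** *For every convex body $K\subset\mathbb R^d$, every Borel $h:K\to[0,1]$ and every $\gamma\ge2$,*

$$
\mathrm{dec}_\gamma(h)\le O\big(d^2\ln^3(d\gamma)/\gamma\big).
$$

*For $d\ge80$ and $\gamma\ge d^3$, some convex $h$ on $\mathbb B_1$ has $\mathrm{dec}_\gamma(h)\ge d^2/(1300\gamma)$.*

*Proof.* The coefficient is affinely invariant, so take $D\le d$ and $n=\max\{10^5,d,\gamma\}$. Apply (5) with the largest $J$ such that $300\cdot2^Jd^2\lambda^2\le\gamma$. If no $J\ge2$ qualifies, use $\mathrm{dec}_\gamma(h)\le1$. The lower bound is proved in Appendix A.1. ∎

### 3.4 Multi-Predictor Aggregator

Let $h_t$ be the predictor formed after seeing $c_t$ and before choosing $x_t$. Theorem 9 reduces the problem to controlling one of the errors

$$
\mathrm{Est}^{\mathrm{sq}}=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-h_t(x_t)\big)^2,\qquad
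\mathrm{Est}^{\mathrm{tri}}=\mathbb E\sum_{t=1}^T\mathrm{tri}\big(f_t(x_t),h_t(x_t)\big).
$$

For $\mathcal F=\{f^1,\dots,f^N\}$, we use exponential weights with the logarithmic loss. Let $q(a,y)=a^y(1-a)^{1-y}$, with $0^0=1$. Starting from uniform weights, set

$$
h_t=\sum_{i=1}^N\xi_t^if^i(c_t,\cdot),\qquad \xi_{t+1}^i\propto\xi_t^i\,q\big(f^i(c_t,x_t),Y_t\big). \tag{9}
$$

The following guarantee is standard (Cesa-Bianchi and Lugosi, 2006; Foster and Krishnamurthy, 2021). We include its proof in Appendix A.5.

**Proposition 11.** *The predictors (9) are convex and satisfy $\mathrm{Est}^{\mathrm{tri}}\le2\ln N$ and $\mathrm{Est}^{\mathrm{sq}}\le4\ln N$.*

**Theorem 12 (Regret of the Full Algorithm).** *Under Assumptions 1 and 2, let $x_t$ be drawn from (4) with predictor $h_t$. Let $\mathcal E\ge1$ be known, and choose $J$ as in the proof.*

1. *If $\mathrm{Est}^{\mathrm{sq}}\le\mathcal E$, the standard mode achieves*
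$$
\mathrm{Reg}_T\le O\big(d\lambda^{3/2}\sqrt{T\mathcal E}\big).
$$
2. *If $\mathrm{Est}^{\mathrm{tri}}\le\mathcal E$ and $\mathbb E\sum_t\inf_Kf_t\le L^\star\le T$ for a known $L^\star$, the small-loss mode achieves*
$$
\mathrm{Reg}_T\le O\big(d\lambda^{3/2}\sqrt{L^\star\mathcal E}+d^2\lambda^2\mathcal E\big).
$$

*With the aggregator (9) and $N\ge2$, both statements hold with $\mathcal E=4\ln N$. For convex predictors with the oracles of Proposition 8, each round takes $\mathrm{poly}(d,D,T)$ operations in addition to the predictor update.*

*Proof.* Let $U=T$ in the standard mode and $U=L^\star$ in the small-loss mode. Let $2^J$ be the smallest power of two that is at least

$$
\max\Big\{4,\ \sqrt{U/(d^2\lambda\mathcal E)}\Big\}.
$$

Then $2^J\le n$ and $J\le\lambda$. Apply Theorem 9 in each round, conditionally on everything that precedes the draw of $x_t$. Summing over rounds gives

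$$
\mathrm{Reg}_T\le O\big(\lambda2^{-J}U+2^Jd^2\lambda^2\mathcal E\big)\le O\big(d\lambda^{3/2}\sqrt{U\mathcal E}+d^2\lambda^2\mathcal E\big).
$$

When $U=T$, the last term can be dropped: if it exceeds the first term, the first already exceeds the trivial bound $T$.

At most $2\log_2n\le n$ experts are computed per round. The solver of Proposition 8 therefore fails in a given round with probability at most $1/n$. Such failures add at most $T/n\le1$ to the regret. ∎

### 3.5 Structure and Advantages

The three modules fit together as follows.

> **Algorithm 1: Modular Algorithm for CBCO**
>
> **Require:** a mode and the parameter $J$ of Theorem 12.
>
> For $t=1,\dots,T$:
>
> 1. Observe $c_t$ and obtain $h_t$ from the aggregator.
> 2. Compute the required experts by minimizing the potential of the interdependent update (3).
> 3. Select the offset $s$ and draw an index $j$ with the weights in (4).
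> 4. Draw $X_t$ from the Gaussian of expert $j$ and play $x_t=X_t/\pi(X_t)$.
> 5. Observe $Y_t$ and update the aggregator.

Theorem 12 and Proposition 3 show that, in the parameter range of the lower bound, the minimax regret of CBCO is

$$
\widetilde\Theta\big(d\sqrt{T\ln N}\big).
$$

This improves the previous upper bound by a factor of $d$. It also shows that convex losses cost a factor of about $\sqrt d$ more than the rate achievable for linear losses.

The first two modules keep no state between rounds and never inspect $\mathcal F$. Hence any online regression method can replace the aggregator, including methods for infinite classes. For the same reason, the action set may vary with the context, provided each set satisfies Assumption 1.

## 4 Conclusion

We have determined the minimax regret of CBCO and the decision-estimation coefficient of convex bandits, both up to logarithmic factors. The main step is to choose the location and shape of the exploration distribution as best responses to each other. A large error about the minimum of the loss then becomes a visible error on the learner's own samples.

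Our results are theoretical. The running time is a polynomial of high degree, and it is established only for convex predictors. Natural next steps are to find a practical solver, to determine the logarithmic factors, and to reach the same regret with an offline regression oracle.

## Appendix A. Supplementary Proofs

### A.1 Proof of Proposition 3 and of the Lower Bound in Corollary 10

We adapt the paraboloid example of Bakhtiari et al. (2025) to a polynomial-size set of directions. We then replicate it across contexts, as in Agarwal et al. (2012).

*Directions.* Take a finite field of characteristic two whose size lies between $d$ and $2d$. Evaluate a uniformly random polynomial of degree at most seven at $d$ distinct points, and keep one bit of each value. This gives 8-wise independent uniform signs. Dividing by $\sqrt d$ produces a random unit vector $\theta$ with at most $(2d)^8$ possible values.

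For any unit vector $a$, the variable $\omega=\sqrt d\,\langle a,\theta\rangle$ has the same eighth moment as with fully independent signs. That moment is at most the Gaussian one, so $\mathbb E\omega^8\le105$.

*Losses.* Put $R=\sqrt{1+2/d}$ and define

$$
g(x)=\frac1d+\frac{\|x\|^2}2,\qquad u_\theta(x)=\frac12\big(R-\|x-\theta\|\big)_+^2,\qquad g_\theta=g-u_\theta.
$$

Writing $r=\|x-\theta\|$, we have

$$
g_\theta(x)=\langle\theta,x-\theta\rangle+\int_0^r\max\{z,R\}\,dz.
$$

The integral is a convex increasing function of $r$, and it is at least $r$. Thus $g_\theta$ is convex, $g_\theta(\theta)=0$, and $0\le g_\theta\le g\le1$ on $\mathbb B_1$.

Write $x=\|x\|a$ for a unit vector $a$. Since $R\ge1$,

$$
(R-r)_+\le(R^2-r^2)_+=\Big(\frac2d+2\langle x,\theta\rangle-\|x\|^2\Big)_+\le\frac{2+\omega^2}d.
$$

Minkowski's inequality gives $\mathbb E(2+\omega^2)^4\le(2+105^{1/4})^4\le800$. Hence

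$$
\mathbb E_\theta\,u_\theta(x)^2\le200/d^4,\qquad\forall x\in\mathbb B_1. \tag{10}
$$

For $\sigma\in(0,1]$, set $f_0=\frac12+\frac\sigma4g$ and $f_\theta=\frac12+\frac\sigma4g_\theta$. These functions take values in $[1/2,3/4]$. The regret of $x$ under $f_\theta$ is $\frac\sigma4g_\theta(x)\ge\frac\sigma4\big(1/d-u_\theta(x)\big)$.

*One context.* Consider $\tau\ge d^4$ rounds with Bernoulli observations, and take $\sigma=d^2/(24\sqrt\tau)$. Let $P_0$ and $P_\theta$ be the laws of the transcript under $f_0$ and $f_\theta$. The Bernoulli divergence satisfies $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$. The chain rule and (10) therefore give

$$
\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le\tau\cdot\frac{\sigma^2}3\cdot\frac{200}{d^4}\le\frac18.
$$

By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_\theta$ is at most $1/4$.

Consider the fraction of rounds in which $u_\theta(x_t)\ge1/(2d)$. Under $P_0$, its expectation averaged over $\theta$ is at most $800/d^2\le1/8$, by (10) and Markov's inequality. Under $P_\theta$, the same average is therefore at most $3/8$. Every other round costs at least $\sigma/(8d)$. The average regret is thus at least

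$$
\frac{5\tau}8\cdot\frac\sigma{8d}\ge\frac{d\sqrt\tau}{400}.
$$

*Many contexts.* Let $M=\lfloor\ln N/(8\ln(2d))\rfloor\ge1$ and $\tau=\lfloor T/M\rfloor\ge d^4$. Let $\mathcal F$ contain every assignment of functions $f_\theta$ to $M$ contexts, so that $|\mathcal F|\le N$. Draw the $M$ directions independently, and present each context for $\tau$ consecutive rounds.

Observations from earlier blocks are independent of the current direction, so the one-context bound applies to every block. Any remaining rounds have nonnegative regret. The average total regret is at least

$$
Md\sqrt\tau/400=\Omega\Big(d\sqrt{T\ln N/\ln d}\Big),
$$

and some model in $\mathcal F$ has at least this regret.

*The coefficient.* Take $h=f_0$ and $\sigma=d^3/(130\gamma)$. By (10), $\mathbb E_\theta u_\theta(x)\le15/d^2$. For every distribution $p$, averaging over $\theta$ gives

$$
\mathbb E_\theta\mathbb E_p\Big[f_\theta-\inf f_\theta-\gamma(f_\theta-h)^2\Big]\ge\frac\sigma{5d}-\frac{13\gamma\sigma^2}{d^4}=\frac{d^2}{1300\gamma}.\qquad∎
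$$

### A.2 Proof of Lemma 4

The function $F(x,a)=af(x/a)+n^5(a-1)$ is jointly convex on $\{a\ge\pi(x)\}$, because it is a perspective plus an affine function. We show that it is nondecreasing in $a$.

Let $z=x/a\in K'$. The convex function $r\mapsto f(rz)$ takes values in $[0,1]$ on the interval $[0,n/(n-1)]$. Its slopes on $[0,1]$ are therefore at most $n$. For $a'\ge a$, this gives $f(x/a')\ge f(z)-n(1-a/a')$, and hence

$$
a'f(x/a')\ge af(z)-n(a'-a).
$$

Since $n^5\ge n$, the function $F$ is nondecreasing in $a$. Thus $f^+(x)=\min_{a\ge\pi(x)}F(x,a)$, which is convex.

By (2), $0\le f^+(x)\le2n^5(1+2\|x\|)$. A convex function with this growth has subgradients of norm at most $4n^5$. Finally, convexity gives $f((1-1/n)x)\le f(x)+1/n$ for all $x\in K$, which proves the last claim. ∎

### A.3 Proof of Lemma 5

*Existence.* Jensen's inequality and the symmetry of $Z$ give

$$
\mathbb E\|X\|\ge\max\{\|\mu\|,\ \mathbb E\|SZ\|\}\ge\max\{\|\mu\|,\ \tfrac23\|S\|\}. \tag{11}
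$$

By (2), $\Psi\ge n^4\,\mathbb E\|X\|-n^5-\epsilon\ln\det S$. So $\Psi$ tends to infinity when $(\mu,S)$ becomes unbounded or $S$ approaches a singular matrix. It is continuous, by dominated convergence applied to the Gaussian densities. Hence it has a minimizer.

*Part 1.* Let $z=\mathbb E[\pi(X)-1]$, so that $n^5z\le v$ by (2). Convexity gives $\pi(x/2)-1\le(\pi(x)-1)/2$. Comparing the expert with $(\mu/2,S/2)$ yields

$$
v\le\mathbb Eh^+(X/2)+\Delta\ln2+\delta\le1.4+\frac{n^5+1}2z\le1.4+0.51v.
$$

Thus $v\le3$ and $z\le3n^{-5}$. It follows that $\mathbb E\|X\|\le n(1+z)\le2n$, and (11) gives $\|\mu\|\le2n$ and $\|S\|\le3n$. Consequently $\mathbb E\|X\|^2\le10n^3$, which implies the stated $L^2$ bounds because $n\ge10^5$.

*Part 2.* Fix a unit vector $a$ and put $\zeta=\langle a,Z\rangle$. Change the law of $\zeta$ to either $\mathcal N(t,1)$ or $\mathcal N(0,(1+t)^2)$, leaving the orthogonal components of $Z$ unchanged. The new law of $X$ is again a nondegenerate Gaussian. Since $\Psi$ depends only on that law, its new value $\varphi(t)$ satisfies $\varphi(t)\ge\varphi(0)-\delta$.

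In the two cases, the density ratios with respect to the original law are

$$
r_t=e^{t\zeta-t^2/2}\qquad\text{and}\qquad r_t=\frac1{1+t}\exp\Big(\frac{\zeta^2}2\big(1-(1+t)^{-2}\big)\Big).
$$

Up to an additive constant, $\varphi(t)$ equals $\mathbb E[h^+(X)r_t]$ in the first case and $\mathbb E[h^+(X)r_t]-\epsilon\ln(1+t)$ in the second. Accordingly, $\varphi'(0)$ equals $\langle a,b[h^+]\rangle$ or $a^\top H[h^+]a-\epsilon$.

The second derivatives of the density ratios are

$$
r_t\big((\zeta-t)^2-1\big)\qquad\text{and}\qquad r_t\Big(\frac{\zeta^4}{(1+t)^6}-\frac{5\zeta^2}{(1+t)^4}+\frac2{(1+t)^2}\Big).
$$

Both have $L^2$ norm at most $10$ for $|t|\le10^{-3}$. Part 1 and (2) give $\|h^+(X)\|_2\le2n^7$, so $|\varphi''|\le n^8$ on this interval. Taylor's theorem at $t=\pm n^{-13}$ now gives

$$
|\varphi'(0)|\le\delta n^{13}+\tfrac12n^{-5}\le n^{-5}.
$$

Taking the supremum over $a$ proves part 2. At an exact minimizer, $\varphi'(0)=0$, so $H[h^+]=\epsilon I$.

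*Part 3.* Let $r=\Delta'/\Delta\le1/2$, and let $\ell$ and $\ell'$ be the log-determinants of the two shapes. Comparing each expert with the other gives

$$
v'-r\epsilon\ell'\le v-r\epsilon\ell+\delta,\qquad v-\epsilon\ell\le v'-\epsilon\ell'+\delta.
$$

Add $r$ times the second inequality to the first. The result is $(1-r)(v'-v)\le(1+r)\delta$, so $v'\le v+3\delta$. ∎

### A.4 Proof of Proposition 8

At an exact minimizer, $H[h^+]=\epsilon I$. For every unit vector $a$, equation (1) then gives

$$
\epsilon=\mathbb E\big[\langle Sa,\nabla h^+(X)\rangle\langle a,Z\rangle\big]\le G\|Sa\|.
$$

Together with Lemma 5, this places the minimizer in the compact convex set

$$
\mathcal C=\{(\mu,S):\|\mu\|\le2n,\ (\epsilon/G)I\preceq S\preceq3nI\}.
$$

With the Frobenius norm on matrices, $\mathcal C$ has diameter $O(n^{3/2})$. Projection onto $\mathcal C$ rescales $\mu$ and clips the eigenvalues of $S$.

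Let $z=x/\pi(x)$, $a\in\partial h(z)$ and $a'\in\partial\pi(x)$. By Appendix A.2, the coefficient $h(z)-\langle a,z\rangle+n^5$ is nonnegative, and

$$
a+\big(h(z)-\langle a,z\rangle+n^5\big)a'\in\partial h^+(x).
$$

Let $g$ be this subgradient at $X=\mu+SZ$. Then

$$
\Big(g,\ \tfrac12(gZ^\top+Zg^\top)-\epsilon S^{-1}\Big)
$$

is an unbiased subgradient of the convex function $\Psi$. Its second moment on $\mathcal C$ is $O(G^2d)$.

On a set of diameter $R$, with second moments at most $M^2$, averaged projected stochastic subgradient descent has expected error $O(RM/\sqrt k)$ after $k$ steps (Nemirovski et al., 2009). Here that error is $O(n^7/\sqrt k)$. Polynomially many steps reduce it to $\delta/(2n^2)$. By Markov's inequality, the output is then an expert with probability at least $1-1/(2n^2)$.

On $\mathcal C$ we have $\|h^+(X)\|_2\le2n^7$. By Chebyshev's inequality, the mean of polynomially many further samples estimates $v$ within $\delta$, with probability at least $1-1/(2n^2)$. ∎

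### A.5 Proof of Proposition 11

Each $h_t$ is a convex combination of convex functions, so it is convex. The function $q(\cdot,y)$ is concave, so the normalizer in (9) is at most $q(h_t(x_t),Y_t)$. The weight of $f^\star$ starts at $1/N$, stays positive almost surely, and never exceeds one. Therefore

$$
\sum_{t=1}^T\ln\frac{q(f_t(x_t),Y_t)}{q(h_t(x_t),Y_t)}\le\ln N.
$$

Each summand is affine in $Y_t$, and its conditional mean is $\mathrm{kl}(f_t(x_t)\|h_t(x_t))$. The claim follows from

$$
\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2\ge\tfrac12\mathrm{tri}(a,b)\ge\tfrac14(a-b)^2.\qquad∎
$$
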